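# Stochastic Forward-Backward-Forward Splitting for Monotone Inclusions without Solutions: Convergence and Rates from the Fitzpatrick Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for forward-backward-forward splitting start from a solution of the monotone inclusion. We ask whether one point with finite Fitzpatrick gap can take its place. For the relaxed inertial stochastic method (RISFBF) of Cui, Shanbhag, Staudigl and Vuong, the answer is yes. With their batch sizes, and constant parameters in the range of their main theorem, the residual tends to zero almost surely and in mean square, even if no solution exists and the iterates escape to infinity. On a larger parameter range, the average squared residual is $O(N^{-1/2})$. This exponent is sharp for the method, whereas the best rate of any deterministic method is $N^{-1}$. With no solvability hypothesis at all, the average residual determines the distance from the origin to the range of the operator up to an explicit factor. An example in $\mathbb R^4$ shows that this factor cannot be one. For convex programs, the results require only primal and dual feasibility.

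## 1 Introduction

### 1.1 Problem formulation and motivation

The gradient method drives the gradient of a smooth function to zero whenever the function is bounded below. No minimizer is needed, and the rate depends on the initial objective gap. Splitting methods for Lipschitz monotone operators are usually analysed differently: one fixes a solution and follows the distance to it. We study the following problem without assuming that it is solvable.

**Problem 1.** Let $\mathsf H$ be a real separable Hilbert space, $T:\mathsf H\to2^{\mathsf H}$ maximally monotone, and $V:\mathsf H\to\mathsf H$ monotone and $L$-Lipschitz, $L>0$. Find approximate solutions of
$$0\in F(x)\triangleq V(x)+T(x).\tag{MI}$$

Cui, Shanbhag, Staudigl and Vuong [9] introduced RISFBF for the case where $V$ is known through a stochastic oracle. They assume that $F$ has a zero. They measure the accuracy of an averaged output by a restricted version of the gap function
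$$\mathsf{Gap}(x)\triangleq\sup_{(p,p^*)\in\operatorname{gr}F}\langle p^*,x-p\rangle\in[0,\infty],$$
which is the Fitzpatrick function of $F$ at $(x,0)$ [4]. We use this function as a hypothesis instead.

**Assumption 1.** $\mathsf{Gap}_*\triangleq\inf_{x\in\mathsf H}\mathsf{Gap}(x)<\infty$.

The gap vanishes at solutions, so this assumption is weaker than solvability. *Does RISFBF still drive the residual to zero under Assumption 1, and how fast?*

### 1.2 Motivating examples

**Example 1.1 (Convex programs without constraint qualification).** Let $f,g$ be proper, convex and lower semicontinuous, let $h$ be convex with Lipschitz gradient, and let $K$ be a bounded linear operator. Put
$$\mathcal L(u,v)=f(u)+h(u)+\langle Ku,v\rangle-g^*(v),\qquad \mathcal P(u)=\sup_v\mathcal L(u,v),\qquad \mathcal D(v)=\inf_u\mathcal L(u,v).$$
The optimality system is (MI) with $V(u,v)=(\nabla h(u)+K^*v,-Ku)$ and $T=\partial f\times\partial g^*$. For $(Y,G)\in\operatorname{gr}F$, with blocks indicated by superscripts, the subgradient inequalities give
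$$\mathcal L(Y)-\mathcal P(u)\le\langle G^1,Y^1-u\rangle,\qquad \mathcal D(v)-\mathcal L(Y)\le\langle G^2,Y^2-v\rangle.\tag{1.1}$$
Adding them yields $\mathsf{Gap}(u,v)\le\mathcal P(u)-\mathcal D(v)$, as observed in [9, Section 4.3]. Hence Assumption 1 holds whenever both programs are feasible. In contrast, a zero of $F$ exists only if both optima are attained and are equal. Each of these requirements can fail in small semidefinite programs.

**Example 1.2 (An equation without solution).** Let $S$ be the right shift on $\ell^2$, let $\Delta>0$ and $\theta=2\sqrt{\Delta/L}$. Take $T=0$ and
$$V(x)=\tfrac L2(x-Sx-\theta e_1).\tag{1.2}$$
A zero would have all coordinates equal to $\theta$, so there is none. With $w=p-Sp$ we have $\langle w,p\rangle=\frac12\|w\|^2$ and $\langle w,e_1\rangle=\langle p,e_1\rangle$. Therefore
$$\langle V(p),x-p\rangle=\tfrac L2\left(\langle w,x+\theta e_1\rangle-\tfrac12\|w\|^2-\theta\langle x,e_1\rangle\right).$$
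The range of $\mathrm{Id}-S$ is dense, so $\mathsf{Gap}(x)=\Delta+\frac L4\|x\|^2$. Any sequence with $V(x_k)\to0$ is unbounded, and so is its gap. Thus the gap cannot serve as a Lyapunov function.

### 1.3 Contributions

RISFBF produces points $Y_k$ together with residuals $G_k\in F(Y_k)$. We prove the following.

(i) *Asymptotic guarantees without solutions.* Under Assumption 1, $G_k\to0$ almost surely and in $L^2$. This holds for all constant parameters allowed in [9, Theorem 4.1], under the same condition on the batch sizes (Theorem 4.1).

(ii) *Sharp rates.* The average of $\mathbb E\|G_k\|^2$ over $N$ iterations is $O(N^{-1/2})$. Example 1.2 attains this order for every admissible choice of inertia and relaxation. The optimal order over all deterministic methods is $L\,\mathsf{Gap}(X_0)/N$ (Section 4.2).

(iii) *Arbitrary inclusions.* Without Assumption 1, the root mean square of $\|G_k\|$ is asymptotically within an explicit factor of $\operatorname{dist}(0,\operatorname{ran}F)$. The factor cannot be one, and the increments of Tseng's method need not converge (Section 4.3).

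(iv) *Convex programs.* In Example 1.1, the average Lagrangian value is asymptotically between the dual and primal optimal values. The growth of the iterates gives a lower bound on the duality gap (Section 5).

The usual argument does not give these results when the solution is replaced by a fixed approximate solution $(p,p^*)\in\operatorname{gr}F$. Each iteration then costs a term $\|p^*\|\|Y_k-p\|$, which grows as the iterates escape. We let the reference point move along an exact Peaceman–Rachford trajectory. This gives a pathwise inequality on every time window. Its leading constant is good enough to control the last iterate.

### 1.4 Related research

**Splitting without cocoercivity.** The analyses of Tseng's method [24], of its relaxed inertial version [6] and of its stochastic versions [5, 9] assume a solution. So do the complexity bounds [15] for the hybrid proximal extragradient framework [23]. The near-optimal stochastic residual bounds in [11, 14, 25] are expressed through the distance to a solution.

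**Problems without solutions.** For averaged nonexpansive maps, the increments converge to the minimal displacement vector [1, 19]. This underlies the results on forward-backward splitting [16], on Douglas–Rachford splitting for pathological programs [21], and on infeasibility detection [18]. Tseng's map need not be nonexpansive, and Proposition 4.9 shows that the conclusion itself fails for it. We know of no earlier result giving convergence of its residual in the absence of solutions, even with an exact oracle.

**Borrowed ideas.** Bounds in terms of an initial objective gap are standard in minimization; see [12]. Lemma 2.1 is Carlier's inequality [8, 3]. The auxiliary sequence $P_k$ below comes from the analysis of the heavy-ball method [10]. Comparing two discrete trajectories is a classical device in semigroup theory [20]. Using earlier iterates as reference points to reach the last iterate is an idea from stochastic gradient descent [22]. The scheme in Theorem 4.8(i) and its potential function are from [26, 13, 7]. The lower bound in Theorem 4.8(ii) adapts the shift and resisting-oracle construction of [17].

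**Outline.** Sections 2 and 3 fix the notation and the algorithm. Section 4 contains the analysis, Section 5 treats convex programs, and Section 6 concludes.

## 2 Preliminaries

The operator $F$ is maximally monotone. Its resolvent $J_{\gamma F}=(\mathrm{Id}+\gamma F)^{-1}$ is defined on all of $\mathsf H$, and $2J_{\gamma F}-\mathrm{Id}$ is nonexpansive [2, Chapter 23]. We write
$$\nu\triangleq\operatorname{dist}(0,\operatorname{ran}F),\qquad \mathsf{res}_\lambda(x)\triangleq\|x-J_{\lambda T}(x-\lambda V(x))\|.$$
Once a window $\{t,\dots,n\}$ is fixed, we use the following notation for sequences in $\mathsf H$:
$$(a,b)\triangleq\sum_{k=t}^n\langle a_k,b_k\rangle,\qquad |a|\triangleq(a,a)^{1/2}.$$

**Lemma 2.1.** For $x\in\mathsf H$ and $\gamma>0$, we have $\|x-J_{\gamma F}(x)\|^2\le\gamma\,\mathsf{Gap}(x)$.

*Proof.* Use $p=J_{\gamma F}(x)$ and $p^*=(x-p)/\gamma$ in the definition of the gap. ∎

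## 3 Algorithm

Fix $\alpha\in[0,1)$, $\rho>0$, $\lambda>0$ and a deterministic point $X_0=X_1$. For $k\ge1$, the method of [9] is
$$\begin{aligned}
Z_k&=X_k+\alpha(X_k-X_{k-1}),\\
Y_k&=J_{\lambda T}(Z_k-\lambda A_k),\\
X_{k+1}&=(1-\rho)Z_k+\rho\,[Y_k+\lambda(A_k-B_k)].
\end{aligned}\tag{RISFBF}$$
Here $A_k=V(Z_k)+U_k$ and $B_k=V(Y_k)+W_k$ are mini-batch estimates with $m_k$ samples each. Define $\ell=\lambda L$, $\tau=\rho/(1-\alpha)$, and
$$\mathsf a=\frac2{1+\ell}-\frac{\rho(2\alpha^2-\alpha+1)}{(1-\alpha)^2},\qquad
\mathsf b=\frac2{1-\ell}-\frac{\rho(1+2\alpha)}{1+\alpha},\qquad
\kappa=\frac{4\mathsf a\mathsf b}{(\mathsf a+\mathsf b)^2}.$$

**Assumption 2 (Parameters).** $\ell<1$ and $\mathsf a>0$.

This is the condition of [6] for the deterministic method. The proof of Lemma 4.2 shows that $\mathsf b>\mathsf a$, so $\kappa\in(0,1)$.

*Remark 3.1.* Constant parameters in [9, Theorem 4.1] satisfy
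$$\ell<\frac14,\qquad \rho<\frac{5(1-\alpha)^2}{4(1+\ell)(2\alpha^2-\alpha+1)}.$$
Then $\mathsf a>3/5$ and $\mathsf b<8/3$, so $\kappa>1440/2401>1/2$. For Tseng's method, where $\alpha=0$ and $\rho=1$, we have $\sqrt\kappa=(1-\ell^2)/(1+\ell^2)$.

### 3.1 Equivalent form of RISFBF

Set
$$G_k=\frac{Z_k-Y_k}\lambda-A_k+V(Y_k),\qquad d_k=X_k-X_{k-1},\qquad P_k=X_k+\frac\alpha{1-\alpha}d_k.$$
The definition of $Y_k$ gives $G_k\in F(Y_k)$. The last line of the method reads $X_{k+1}=Z_k-\rho\lambda(G_k+W_k)$. Hence $d_1=0$, $P_1=X_1$, and
$$d_{k+1}=\alpha d_k-\rho\lambda(G_k+W_k),\qquad P_{k+1}=P_k-\tau\lambda(G_k+W_k).\tag{3.1}$$
The deviation of this recursion from an implicit midpoint step is
$$M_k\triangleq2(P_k-Y_k)-\tau\lambda G_k=2(Z_k-Y_k)-\tau\lambda G_k+\frac{2\alpha^2}{1-\alpha}d_k.\tag{3.2}$$
Lipschitz continuity of $V$ gives
$$\|Z_k-Y_k-\lambda(G_k+U_k)\|\le\ell\|Z_k-Y_k\|.\tag{3.3}$$
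Since $J_{\lambda T}$ is nonexpansive, it follows that
$$\mathsf{res}_\lambda(Z_k)\le\|Z_k-Y_k\|+\lambda\|U_k\|\le\frac\lambda{1-\ell}\left(\|G_k\|+2\|U_k\|\right).\tag{3.4}$$

### 3.2 Assumptions on the stochastic oracle

Let $\mathcal F_k$ be the $\sigma$-algebra generated by all samples drawn before those used in $B_k$. Then $P_k,Y_k,G_k$ are $\mathcal F_k$-measurable and $W_k$ is $\mathcal F_{k+1}$-measurable.

**Assumption 3 (Oracle noise).** The sequence $(m_k)$ is nondecreasing, $\mathbb E[W_k\mid\mathcal F_k]=0$, and both $\mathbb E\|U_k\|^2$ and $\mathbb E\|W_k\|^2$ are at most $\sigma^2/m_k$.

Write $\Sigma_N=\sum_{k=1}^N\sigma^2/m_k$.

**Assumption 4 (Batch size).** $\Sigma_\infty<\infty$.

Both assumptions follow from those of [9, Theorem 4.1].

## 4 Analysis

Throughout, $C$ denotes a constant depending only on $(\alpha,\rho,\ell)$, and $C_\beta$ may also depend on $\beta$. Their values may change from line to line. Multiplying $V$, $T$ and the oracle by $\lambda$, and using step size one, leaves the iterates unchanged. It multiplies $G_k$, $\sigma$, $\nu$ and the gap by $\lambda$. **We therefore take $\lambda=1$ in Lemmas 4.2–4.5 and in the proofs that use them.**

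### 4.1 Asymptotic convergence

**Theorem 4.1 (Asymptotic convergence).** Let Assumptions 2–4 hold.

(i) Almost surely,
$$\nu^2\le\liminf_{N\to\infty}\frac1N\sum_{k=1}^N\|G_k\|^2\le\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\|G_k\|^2\le\frac{\nu^2}\kappa.$$
In particular, these averages tend to zero if and only if $0\in\overline{\operatorname{ran}}\,F$.

(ii) Under Assumption 1, almost surely,
$$\limsup_{N\to\infty}\frac1{\sqrt N}\sum_{k=1}^N\|G_k\|^2\le\frac C\lambda\mathsf{Gap}_*,\qquad
\limsup_{N\to\infty}\frac{\|X_N\|^2}N\le2\tau\lambda\,\mathsf{Gap}_*.$$

(iii) Under Assumption 1, if $\kappa>1/2$, then $G_k$, $\mathsf{res}_\lambda(Z_k)$ and $X_k-X_{k-1}$ tend to zero almost surely and in $L^2$.

The proof uses four lemmas. The first bounds the angle between the sequences $G$ and $M$.

**Lemma 4.2.** On every window $\{t,\dots,n\}$ there is a sequence $M^\circ$ such that
$$\mathsf a|G|\le|M^\circ|\le\mathsf b|G|,\qquad (G,M^\circ)\ge\sqrt\kappa\,|G||M^\circ|,\qquad |M-M^\circ|\le C(\|d_t\|+|U|+|W|).$$

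*Proof.* Expanding squares shows that $\|z-w\|\le\ell\|z\|$ is equivalent to $\|(1-\ell^2)z-w\|\le\ell\|w\|$. So (3.3) gives
$$\left|2(Z-Y)-\frac2{1-\ell^2}G\right|\le\frac{2\ell}{1-\ell^2}|G|+C|U|.$$
Next, all $d,w\in\mathsf H$ satisfy
$$\|(1-\alpha^2)d+\alpha w\|^2+(1-\alpha^2)\|\alpha d-w\|^2=\|w\|^2+(1-\alpha^2)\|d\|^2.$$
Take $d=d_k$ and $w=\rho(G_k+W_k)$, so that $\alpha d-w=d_{k+1}$. Summing over the window gives
$$|(1-\alpha^2)d+\alpha\rho(G+W)|\le\rho|G+W|+\|d_t\|.$$
With $q=2\alpha^2\tau/(1-\alpha^2)$, this implies
$$\left|\frac{2\alpha^2}{1-\alpha}d+\alpha qG\right|\le q|G|+C(\|d_t\|+|W|).$$
Inserting both estimates in (3.2), we get
$$|M-cG|\le r|G|+C(\|d_t\|+|U|+|W|),\qquad c=\frac2{1-\ell^2}-\tau-\alpha q,\qquad r=\frac{2\ell}{1-\ell^2}+q.$$
Direct computation gives $c-r=\mathsf a$ and $c+r=\mathsf b$.

Let $M^\circ$ be the projection of $M$ onto the ball with centre $cG$ and radius $r|G|$. The first and third assertions follow at once. Expanding $|M^\circ-cG|^2\le r^2|G|^2$ yields
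$$2c\,(G,M^\circ)\ge|M^\circ|^2+\mathsf a\mathsf b|G|^2\ge2\sqrt{\mathsf a\mathsf b}\,|G||M^\circ|,$$
which is the second assertion. ∎

**Lemma 4.3 (Fundamental inequality).** Let Assumptions 2 and 3 hold. Fix $t\ge1$ and an $\mathcal F_t$-measurable pair $(p,p^*)\in\operatorname{gr}F$. There are random variables $\eta_{t,n}$, nondecreasing in $n\ge t$, such that on the window $\{t,\dots,n\}$,
$$\sqrt\kappa\,|G|\le\sqrt{n-t+1}\,\|p^*\|+C\left(\|P_t-p\|+\|p^*\|+\|d_t\|+\eta_{t,n}\right).\tag{4.1}$$
Moreover, $\eta_{t,n}\ge|U|+|W|$ and $\mathbb E\eta_{t,n}^2\le16\sum_{k=t}^n\sigma^2/m_k$.

*Proof.* Define a reference trajectory by $P'_t=p+\frac\tau2p^*$ and, for $k\ge t$,
$$Y'_k=J_{\tau F/2}(P'_k),\qquad G'_k=\tfrac2\tau(P'_k-Y'_k),\qquad P'_{k+1}=P'_k-\tau G'_k.$$
It is $\mathcal F_t$-measurable, with $G'_k\in F(Y'_k)$ and $G'_t=p^*$. The map $P'_k\mapsto P'_{k+1}$ is the reflected resolvent, which is nonexpansive. So the increments are nonincreasing in norm, and
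$$|G'|\le\Lambda\triangleq\sqrt{n-t+1}\,\|p^*\|.$$

Put $D_k=P_k-P'_k$ and $\tilde D_k=D_k-\tau(G_k-G'_k)$. Then $\tilde D_k$ is $\mathcal F_k$-measurable and $D_{k+1}=\tilde D_k-\tau W_k$. By (3.2),
$$D_k+\tilde D_k=M_k+2(Y_k-Y'_k).$$
Monotonicity of $F$ therefore gives $\|\tilde D_k\|^2\le\|D_k\|^2-\tau\langle G_k-G'_k,M_k\rangle$. Hence
$$\|D_{k+1}\|^2+\tau\langle G_k-G'_k,M_k\rangle\le\|D_k\|^2-2\tau\langle W_k,\tilde D_k\rangle+\tau^2\|W_k\|^2.$$

Let $R_n=\max_{t\le k\le n}\|\tilde D_k\|$, and let $\Xi_n$ be given by Lemma A.1. Define
$$\eta_{t,n}=|U|+|W|+\Xi_n,\qquad \delta=\|D_t\|+\|d_t\|+\eta_{t,n},\qquad \Omega=|G|+\Lambda+\delta.$$
The moment bound for $\eta_{t,n}$ follows from Minkowski's inequality. Summing the recursion gives, for $t\le j\le n$,
$$\|D_{j+1}\|^2+\tau\sum_{k=t}^j\langle G_k-G'_k,M_k\rangle\le C\delta^2+4\tau R_n\delta.\tag{4.2}$$

By Lemma 4.2, $|M|\le C\Omega$, so the sum in (4.2) is at most $C\Omega^2$ in absolute value. Also $\|\tilde D_j\|\le\|D_{j+1}\|+\tau\delta$. Thus $R_n^2\le C\Omega^2+8\tau R_n\delta$, and so $R_n\le C\Omega$.

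Taking $j=n$ in (4.2) now gives $(G-G',M)\le C\delta\Omega$. On the other hand, Lemma 4.2 gives
$$(G-G',M)\ge|M^\circ|\left(\sqrt\kappa\,|G|-\Lambda\right)-C\delta\Omega.$$
Consequently,
$$|M^\circ|\left(\sqrt\kappa\,|G|-\Lambda\right)\le C\delta\Omega.$$
If $\sqrt\kappa\,|G|>\Lambda+\delta$, then $0<\Omega\le2|G|\le2|M^\circ|/\mathsf a$, and we may divide by $|M^\circ|$. In either case $\sqrt\kappa\,|G|\le\Lambda+C\delta$. Since $\|D_t\|\le\|P_t-p\|+\frac\tau2\|p^*\|$, this proves (4.1). ∎

We use (4.1) twice. First we start the reference trajectory at a resolvent point.

**Lemma 4.4.** Let Assumptions 2 and 3 hold. For each $x\in\mathsf H$ and $N\ge1$ there is a random variable $\zeta_N$ with $\mathbb E\zeta_N^2\le16\Sigma_N$ and
$$\sum_{k=1}^N\|G_k\|^2\le C\left(\sqrt N\,\mathsf{Gap}(x)+\|X_1-x\|^2+\zeta_N^2\right).$$

*Proof.* Apply Lemma 4.3 with $t=1$, $n=N$, $p=J_{\sqrt NF}(x)$ and $p^*=(x-p)/\sqrt N$. Put $\zeta_N=\eta_{1,N}$. The right side of (4.1) is at most $C(\|x-p\|+\|X_1-x\|+\zeta_N)$. Square and use Lemma 2.1. ∎

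Next we start a reference trajectory at every iterate.

**Lemma 4.5.** Let Assumptions 2 and 3 hold, and let $0<\beta<\kappa$. There are random variables $\mathcal E_N\ge0$ with $\mathbb E\mathcal E_N\le C_\beta N^{-\beta}\Sigma_N$ and
$$\|G_N\|^2\le C_\beta\left(N^{-\beta}\sum_{k=1}^N\|G_k\|^2+\mathcal E_N\right).\tag{4.3}$$
Under Assumption 4, $\mathcal E_N\to0$ almost surely.

*Proof.* For each $t$, let $\eta_{t,n}$ be given by Lemma 4.3 with $(p,p^*)=(Y_t,G_t)$. Fix $N$ and count backwards. For $1\le j\le N$, put
$$g_j=\|G_{N-j+1}\|^2,\qquad s_j=g_1+\dots+g_j,\qquad e_j=\eta^2_{N-j+1,N},$$
and define $\mathcal E_N=\sum_{j=1}^Nj^{-1-\beta}e_j$.

*Step 1: proof of (4.3).* Let $t=N-j+1$. From $P_t-Z_t=\frac{\alpha^2}{1-\alpha}d_t$ and (3.3),
$$\|P_t-Y_t\|\le C(\|G_t\|+\|U_t\|+\|d_t\|).$$
Solving the first recursion in (3.1) and using Cauchy–Schwarz gives, with $0^0=1$,
$$\|d_t\|^2\le C\sum_{i=j+1}^N\alpha^{i-j-1}(g_i+e_i).$$
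Let $\kappa'=(\beta+\kappa)/2$. Squaring (4.1) with Young's inequality, we obtain
$$\kappa's_j\le jg_j+C_\beta\left(g_j+e_j+\sum_{i=j+1}^N\alpha^{i-j-1}(g_i+e_i)\right).\tag{4.4}$$

Let $j_0\ge1$ be an integer to be chosen, and suppose $N>j_0$. Set
$$\Psi=\sum_{j=j_0+1}^Nj^{-1-\beta}s_j,\qquad \Theta=\sum_{j=j_0+1}^Nj^{-\beta}g_j.$$
Multiply (4.4) by $j^{-1-\beta}$ and sum over $j_0<j\le N$. For $i>j$ we have $j^{-1-\beta}\le(1+i-j)^2i^{-1-\beta}$, and the series $\sum_{r\ge1}(1+r)^2\alpha^{r-1}$ converges. Hence
$$\kappa'\Psi\le\Theta+C_1\sum_{i=j_0+1}^Ni^{-1-\beta}(g_i+e_i)\le\left(1+\frac{C_1}{j_0}\right)\Theta+C_1\mathcal E_N,$$
where $C_1$ depends only on $(\alpha,\rho,\ell,\beta)$. Choose $j_0$ so that $\beta(1+C_1/j_0)\le\kappa'$. Then
$$\beta\Psi\le\Theta+C_1\mathcal E_N.$$
Summation by parts, with $j^{-\beta}-(j+1)^{-\beta}\le\beta j^{-1-\beta}$, gives
$$\Theta\le N^{-\beta}s_N-(j_0+1)^{-\beta}s_{j_0}+\beta\Psi.$$
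Adding the last two inequalities yields
$$\|G_N\|^2\le s_{j_0}\le(j_0+1)^\beta\left(N^{-\beta}s_N+C_1\mathcal E_N\right).$$
For $N\le j_0$, inequality (4.3) holds with constant $j_0^\beta$.

*Step 2: the mean of $\mathcal E_N$.* Interchanging sums in the moment bound of Lemma 4.3 gives
$$\mathbb E\mathcal E_N\le C_\beta\sum_{k=1}^N\frac{\sigma^2}{m_k}(N-k+1)^{-\beta}\le C_\beta\frac{\Sigma_N}N\sum_{j=1}^Nj^{-\beta}\le C_\beta N^{-\beta}\Sigma_N.$$
The middle step is Chebyshev's sum inequality, since $1/m_k$ is nonincreasing and $(N-k+1)^{-\beta}$ is increasing in $k$.

*Step 3: almost sure convergence.* Group the indices $j$ into blocks $2^i\le j<2^{i+1}$. Since $\eta_{t,n}$ is nondecreasing in $n$,
$$\mathcal E_N\le\sum_{i\ge0}\sum_{t\ge1}2^{-i(1+\beta)}\,\eta^2_{t,\,t+2^{i+1}}\,\mathbf 1\{N<t+2^{i+1}\}.$$
Without the indicators, the double series has expectation at most
$$16\,\Sigma_\infty\sum_{i\ge0}2^{-i(1+\beta)}(2^{i+1}+1)<\infty.$$
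It is therefore finite almost surely. Each indicator vanishes for large $N$, so dominated convergence for series gives $\mathcal E_N\to0$. ∎

*Proof of Theorem 4.1.* (i) The lower bound holds because $G_k\in\operatorname{ran}F$. For the upper bound, apply Lemma 4.3 with $t=1$ and a deterministic pair $(p,p^*)$. By monotone convergence, $\sup_n\eta_{1,n}<\infty$ almost surely. Dividing (4.1) by $\sqrt n$ shows that the upper limit is at most $\|p^*\|^2/\kappa$. Now take a sequence of pairs with $\|p^*\|\to\nu$.

(ii) It suffices to prove both bounds with $\mathsf{Gap}(x)$ in place of $\mathsf{Gap}_*$, for a fixed $x$ of finite gap, and then to pass to a minimizing sequence.

In Lemma 4.4 we have $\sum_j2^{-j/2}\mathbb E\zeta_{2^j}^2<\infty$. Hence $\zeta^2_{2^j}=o(2^{j/2})$ almost surely. Rounding $N$ up to a power of two proves the first bound.

For the second bound, let $\tilde D_k=P_k-\tau G_k-x$. By (3.1) and (3.2), on the window $\{1,\dots,N\}$,
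$$\begin{aligned}
&\|P_{N+1}-x\|^2+2\tau\sum_{k=1}^N\langle G_k,Y_k-x\rangle\\
&\qquad=\|X_1-x\|^2-\tau(G,M)+\tau^2|W|^2-2\tau(W,\tilde D).
\end{aligned}\tag{4.5}$$
Each summand on the left is at least $-\mathsf{Gap}(x)$. Lemma 4.2 gives
$$(G,M)\ge\sqrt\kappa\,\mathsf a|G|^2-|G||M-M^\circ|\ge-C(|U|+|W|)^2,$$
and $|U|+|W|$ is almost surely bounded in $N$.

Put $Q_N=\max_{k\le N+1}\|P_k-x\|$. Then $\|\tilde D_k\|\le Q_N+\tau|W|$ for $k\le N$. By Lemma A.1 there is an almost surely finite random variable $H$, independent of the index $N$, with
$$Q_N^2\le2\tau N\,\mathsf{Gap}(x)+H(1+Q_N).$$
Thus, almost surely,
$$Q_N\le\sqrt{2\tau N\,\mathsf{Gap}(x)}+O(1).\tag{4.6}$$
Since $X_k=(1-\alpha)P_k+\alpha X_{k-1}$, the point $X_N$ is a convex combination of $P_1,\dots,P_N$. This proves the second bound.

(iii) Choose $\beta\in(1/2,\kappa)$. Part (ii) and Lemma 4.5 give $G_N\to0$ almost surely. Lemmas 4.4 and 4.5 give $\mathbb E\|G_N\|^2=O(N^{1/2-\beta})$. By Assumption 4, $U_k$ and $W_k$ tend to zero in both senses. The remaining claims follow from (3.4) and (3.1). ∎

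*Remark 4.1.* If $F$ has no zero in case (iii), then $\|X_k\|\to\infty$ almost surely. Indeed, $Y_k-X_k\to0$, and every weak cluster point of $(Y_k)$ would be a zero, by weak-strong sequential closedness of $\operatorname{gr}F$.

*Remark 4.2.* Part (i) does not need $\mathbb E[W_k\mid\mathcal F_k]=0$. Inequality (4.1) holds pathwise, and $\Xi_n\le\sum_{k\le n}\|W_k\|$. This sum is $o(\sqrt n)$ whenever $\sum_k\|W_k\|^2<\infty$.

### 4.2 Rates in terms of the gap function

**Theorem 4.6 (Non-asymptotic rates).** Let Assumptions 2 and 3 hold. For all $x\in\mathsf H$, $N\ge1$ and $0<\beta<\kappa$,
$$\frac1N\sum_{k=1}^N\mathbb E\|G_k\|^2\le C\,\mathcal B_N(x),\qquad \mathbb E\|G_N\|^2\le C_\beta N^{1-\beta}\,\mathcal B_N(x),$$
where
$$\mathcal B_N(x)=\frac{\mathsf{Gap}(x)}{\lambda\sqrt N}+\frac{\|X_1-x\|^2}{\lambda^2N}+\frac{\Sigma_N}N.$$

*Proof.* Take expectations in Lemmas 4.4 and 4.5 and undo the scaling. ∎

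The method does not need to know $x$. If $x$ is a solution, the first bound is the familiar $O(1/N)$ estimate. In general the slower order is unavoidable for RISFBF.

**Proposition 4.7 (Sharpness).** Let Assumption 2 hold. Apply RISFBF with an exact oracle and $X_0=X_1=0$ to Example 1.2. There is $c=c(\alpha,\rho,\ell)>0$ such that
$$\|G_k\|^2\ge\frac{c\,L\,\mathsf{Gap}(0)}{\sqrt k}\qquad\text{for all large }k.$$

*Proof.* Identify $e_j$ with the monomial $z^{j-1}$, so that $S$ is multiplication by $z$. Put $w=\ell(1-z)/2$ and $q=1-\rho w(1-w)$. Write $V(X_k)=-\frac{L\theta}2\pi_k(z)$. Since $G_k=V(Y_k)=(1-w)V(Z_k)$, we have $\pi_0=\pi_1=1$ and
$$\pi_{k+1}=q\left((1+\alpha)\pi_k-\alpha\pi_{k-1}\right),\qquad q\,G_k=-\tfrac{L\theta}2(1-w)\pi_{k+1}.$$

At $z=1$ the characteristic roots are $1$ and $\alpha$. They are distinct, so near $z=1$ we can write
$$\pi_k=c_+\mu_+^k+c_-\mu_-^k$$
with analytic functions satisfying $\mu_+(1)=c_+(1)=1$, $\mu_-(1)=\alpha$ and $c_-(1)=0$.

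The recursion has real coefficients. Hence $\omega\mapsto|\mu_+(e^{i\omega})|$ is even and smooth near zero, and so equals $1+O(\omega^2)$. It follows that $|\pi_{k+1}(e^{i\omega})|$ is bounded below by a positive constant for $|\omega|\le k^{-1/2}$ and large $k$. On this arc, $q$ and $1-w$ tend to one. Parseval's identity and $L^2\theta^2/4=L\Delta$ finish the proof. ∎

For comparison, we determine the best possible order under a bound on the initial gap. The anchored scheme of [13, 7] takes $\lambda=1/L$, $Y_0=X_0$, $G_0=0$, and iterates for $k\ge0$:
$$\begin{aligned}
X_k&=\frac{X_0+kY_k}{k+1},& Z_k&=X_k-\frac{k\lambda}{k+1}G_k,\\
Y_{k+1}&=J_{\lambda T}(X_k-\lambda V(Z_k)),\quad& G_{k+1}&=\frac{X_k-Y_{k+1}}\lambda+V(Y_{k+1})-V(Z_k).
\end{aligned}\tag{4.7}$$

**Theorem 4.8 (Optimal rate with an exact oracle).**

(i) For $N\ge1$, scheme (4.7) gives $G_N\in F(Y_N)$ with $\|G_N\|^2\le2L\,\mathsf{Gap}(X_0)/N$.

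(ii) Let $\dim\mathsf H=\infty$, $T=0$ and $\Delta>0$. For every deterministic algorithm making $N$ evaluations, there is a monotone $L$-Lipschitz operator $V$ with $\mathsf{Gap}(0)\le\Delta$ on which its output $\hat x$ satisfies $\|V(\hat x)\|^2\ge L\Delta/(N+1)$.

*Proof.* (i) Translate so that $X_0=0$, and put $\tilde G_k=(X_k-Y_{k+1})/\lambda$. Then
$$k(Y_{k+1}-Y_k)=-Y_{k+1}-(k+1)\lambda\tilde G_k,\qquad (k+1)(Y_{k+1}-Y_k)=-Y_k-(k+1)\lambda\tilde G_k.$$
Insert these identities in $k(k+1)\langle G_{k+1}-G_k,Y_{k+1}-Y_k\rangle\ge0$, using the first against $G_{k+1}$ and the second against $G_k$. For $E_k=\frac{\lambda k^2}2\|G_k\|^2+k\langle G_k,Y_k\rangle$, this gives
$$E_{k+1}-E_k\le\frac{\lambda(k+1)^2}2\left(\|G_{k+1}-\tilde G_k\|^2-\Big\|\tilde G_k-\frac k{k+1}G_k\Big\|^2\right).$$
The bracket equals $\|V(Y_{k+1})-V(Z_k)\|^2-L^2\|Y_{k+1}-Z_k\|^2\le0$. Thus $E_N\le E_0=0$, and
$$\tfrac{\lambda N}2\|G_N\|^2\le\langle G_N,X_0-Y_N\rangle\le\mathsf{Gap}(X_0).$$

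(ii) Let $x_1,\dots,x_N$ be the queries and $x_{N+1}=\hat x$. We construct an orthonormal sequence $(e_j)$ during the run, choosing $e_j$ orthogonal to $x_1,\dots,x_{\min\{j,N+1\}}$. Define $V$ by (1.2), with $S=\sum_j\langle\cdot,e_j\rangle e_{j+1}$. The answer $V(x_j)$ depends only on $x_j$ and $e_1,\dots,e_j$, so the construction is consistent.

Since $\|S\|\le1$ and $S^*e_1=0$,
$$\langle p-Sp,p\rangle\ge\tfrac12\|p-Sp\|^2\ge\tfrac12\langle p,e_1\rangle^2.$$
Hence $V$ is monotone and $L$-Lipschitz, with $\mathsf{Gap}(0)\le L\theta^2/4=\Delta$. Finally,
$$\langle V(\hat x),e_1+\dots+e_{N+1}\rangle=-\frac{L\theta}2,$$
and Cauchy–Schwarz gives the claim. ∎

### 4.3 Strongly infeasible inclusions

For the proximal point method with constant step, the residuals converge to the element of least norm in $\overline{\operatorname{ran}}\,F$, by [1]. One might therefore expect Theorem 4.1(i) to hold with $1$ in place of $1/\kappa$. This fails for Tseng's method, however small $\ell$ is.

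**Proposition 4.9.** Let $\ell\in(0,1)$, $\alpha=0$ and $\rho=\lambda=1$. There is an instance of Problem 1 in $\mathbb R^4$, with $L=\ell$ and $T$ the normal cone of a hyperplane, having the following property. For a suitable starting point and an exact oracle, the increments $G_k=X_k-X_{k+1}$ do not converge, and $\|G_k\|$ is a constant larger than $\nu$.

*Proof.* Write points as $(s,n,w)\in\mathbb R\times\mathbb R\times\mathbb C$, and let $T$ be the normal cone of $\{n=0\}$. For small $\varepsilon>0$, choose $\omega>0$ such that
$$q=1-(1-\varepsilon)(\varepsilon+i\omega)$$
has modulus one. Then $\omega\sim\sqrt{2\varepsilon}$ as $\varepsilon\to0$. Fix $\varepsilon$ with $\varepsilon\le2\omega$ and $3\varepsilon+2\omega\le\ell$. Put
$$n_*=\frac{-\varepsilon}{1-\varepsilon+\varepsilon^2},\qquad r_0=\frac{\varepsilon|n_*|}\omega,\qquad \vartheta(n)=\max\{0,1-|n/n_*|\}.$$
Let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, equal to one on some interval $[0,r_1]$ with $r_1>0$, equal to zero on $[r_0,\infty)$, and such that $|r\chi'(r)|\le\varepsilon/(2\omega)$ almost everywhere. A function that is piecewise linear in $\ln r$ will do. With $\psi(w)=i\chi(|w|)w$, define
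$$V(s,n,w)=\big(1+\varepsilon n,\ -\varepsilon s+\varepsilon n,\ \varepsilon w+\omega\vartheta(n)\psi(w)\big).$$

We have $|\psi|\le r_0$. The derivative of $\psi$ is a skew map of norm at most one, plus a map of norm at most $\varepsilon/(2\omega)$. Hence $V$ is $(3\varepsilon+2\omega)$-Lipschitz. Moreover, for $x=(s,n,w)$ and $x'=(s',n',w')$,
$$\langle V(x)-V(x'),x-x'\rangle\ge\varepsilon\left(|n-n'|^2+\tfrac12|w-w'|^2-|n-n'||w-w'|\right)\ge0.$$
Every element of $\operatorname{ran}F$ has first coordinate one, and $(1,0,0)\in F(0)$. So $\nu=1$.

If $X_k=(s,n_*,w)$ with $|w|\le r_1$, direct substitution gives
$$Y_k=\big(s-1-\varepsilon n_*,\ 0,\ (1-\varepsilon)w\big),\qquad X_{k+1}=(s-1,\ n_*,\ qw).$$
Starting from $(0,n_*,r_1)$, we obtain $G_k=\big(1,0,(1-q)q^{k-1}r_1\big)$. Since $|q|=1$ and $q\ne1$, both assertions follow. ∎

## 5 Applications

We return to Example 1.1 and write $\mathcal P_*=\inf\mathcal P$ and $\mathcal D_*=\sup\mathcal D$. Here $G_k$ is the violation of the optimality conditions at $Y_k$. Assumption 3 holds, for instance, when $K$ is applied exactly and $\nabla h$ is estimated by nondecreasing batches of independent unbiased samples with bounded variance.

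**Corollary 5.1 (Feasibility suffices).** Suppose $\mathcal P_*<\infty$ and $\mathcal D_*>-\infty$, and let Assumptions 2–4 hold. Then, almost surely:

(i) $\limsup_NN^{-1/2}\sum_{k=1}^N\|G_k\|^2\le C(\mathcal P_*-\mathcal D_*)/\lambda$, and $G_k\to0$ if $\kappa>1/2$;

(ii) $\limsup_N\|X_N\|^2/(2\tau\lambda N)\le\mathcal P_*-\mathcal D_*$;

(iii) $\mathcal D_*\le\liminf_N\frac1N\sum_{k=1}^N\mathcal L(Y_k)\le\limsup_N\frac1N\sum_{k=1}^N\mathcal L(Y_k)\le\mathcal P_*$.

*Proof.* Parts (i) and (ii) follow from Theorem 4.1 and $\mathsf{Gap}_*\le\mathcal P_*-\mathcal D_*$.

For (iii), fix $u$ with $\mathcal P(u)<\infty$. Identity (4.5) is algebraic, so it also holds for the first block alone, with $u$ in place of $x$. By Lemma 4.2 and part (i), almost surely,
$$|(G^1,M^1)|\le|G||M|=O(\sqrt N).$$
By (4.6) and Lemma A.1, applied to $(P_k^1-\tau G_k^1-u,0)$, the martingale term is also $O(\sqrt N)$. With (1.1) we obtain
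$$\sum_{k=1}^N\big(\mathcal L(Y_k)-\mathcal P(u)\big)\le\sum_{k=1}^N\langle G_k^1,Y_k^1-u\rangle\le O(\sqrt N).$$
Dividing by $N$ and taking a minimizing sequence of points $u$ proves the upper bound. The second block gives the lower bound in the same way. ∎

Under strong duality, the average Lagrangian value therefore converges to the optimal value, and the average squared residual is $o(N^{-1/2})$. Neither optimum has to be attained. Conversely, if both programs are feasible and $\|X_N\|^2/N$ does not tend to zero, then the duality gap is positive.

## 6 Conclusion

For residual convergence of RISFBF, one finite value of the Fitzpatrick gap can replace the existence of a solution. The average squared residual then has the sharp order $N^{-1/2}$, while anchoring attains the optimal order $N^{-1}$ with an exact oracle.

Some questions remain. We have treated constant parameters only. The last-iterate exponent in Theorem 4.6 approaches the sharp value as $\kappa\to1$, but we do not claim that it is optimal for fixed parameters. We also do not know whether Theorem 4.1(iii) holds when $\kappa\le1/2$, or under the weaker hypothesis $0\in\overline{\operatorname{ran}}\,F$.

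## A Technical Facts

**Lemma A.1.** Let Assumption 3 hold. For $k\ge t$, let $\tilde D_k$ be an $\mathcal F_k$-measurable random element of $\mathsf H$, and put $R_n=\max_{t\le k\le n}\|\tilde D_k\|$. There are random variables $\Xi_n$, nondecreasing in $n$, such that $\Xi_n\le\sum_{k=t}^n\|W_k\|$ and
$$\mathbb E\Xi_n^2\le4\sum_{k=t}^n\frac{\sigma^2}{m_k},\qquad \left|\sum_{k=t}^j\langle W_k,\tilde D_k\rangle\right|\le2R_n\Xi_n\quad(t\le j\le n).$$

*Proof.* Let $S_j=\sum_{k=t}^j\langle W_k,\tilde D_k\rangle/R_k$, with $0/0=0$, and let $\Xi_n=\max_{t\le j\le n}|S_j|$. The sequence $(S_j)$ is a martingale for the filtration $(\mathcal F_{j+1})$, and its $k$th increment is at most $\|W_k\|$ in absolute value. This gives the pathwise bound on $\Xi_n$, and Doob's inequality gives the moment bound. Summation by parts gives
$$\sum_{k=t}^j\langle W_k,\tilde D_k\rangle=R_jS_j-\sum_{k=t}^{j-1}(R_{k+1}-R_k)S_k.$$
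The last assertion follows because $(R_k)$ is nondecreasing. ∎
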